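# Beyond Convexity: Tight Rates for Differentially Private Heavy-Tailed Optimization under the Tsybakov Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private stochastic optimization when the population risk satisfies the Tsybakov Noise Condition (TNC) with parameter $\theta>1$ and the gradients have a bounded $k$-th moment, $k\ge2$. For convex losses, Xu et al. (2025) obtain a privacy cost of $(\frac{\sqrt d}{n\varepsilon})^{\frac{k-1}{k}\cdot\frac{\theta}{\theta-1}}$. We show how far their convexity assumption can be weakened. Without convexity, we determine the minimax rate under $(\varepsilon,\delta)$-DP for every $\theta>1$, up to logarithmic factors. For $\theta\ge2-\frac1k$ it is
$$\tilde\Theta\Big(\big(\sqrt{d/n}+(d/n\varepsilon)^{\frac{k-1}{k}}\big)^{\frac{\theta}{\theta-1}}\Big),$$
so approximate privacy has no advantage over pure privacy. Below $2-\frac1k$, the exponent of $d$ in the privacy cost stops growing. For $\theta>2$, the privacy lower bound holds even for smooth risks whose negative curvature vanishes as $n\varepsilon$ grows. For small $\varepsilon$, we also give the tight dependence on this curvature.

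## 1 Introduction

Growth of the population risk away from its minimizers makes private optimization easier. Under TNC, the excess risk of Differentially Private Stochastic Convex Optimization (DP-SCO) improves from the general convex rate to its $\frac{\theta}{\theta-1}$-th power (Asi et al., 2021; Su et al., 2022). Xu et al. (2025) extend this to heavy-tailed gradients. They remove the Lipschitz assumption when $\varepsilon=\tilde O(n^{-1/2})$, and they state matching lower bounds under concentrated privacy for $\theta\ge2$.

However, these results all assume convexity, although the inequality defining TNC makes sense without it. For general non-convex losses, the privacy cost involves $d$ in place of $\sqrt d$ (Ganesh et al., 2022; 2023). That lower bound comes from selection among distant candidates with nearly tied risks. TNC excludes such near ties with the optimum, because every point far from the optimal set must be clearly suboptimal. Moreover, the $\sqrt d$ dependence survives for non-convex empirical risks under the Kurdyka–Łojasiewicz (KL) condition (Menart et al., 2024), which is equivalent to TNC for convex functions (Bolte et al., 2017). We therefore ask:

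**Does TNC alone give the fast private rates with heavy-tailed data? If not, how much convexity do they need?**

Our contributions are as follows (see Table 1).

1. We give an $(\varepsilon,\delta)$-DP algorithm for every $\theta>1$ that needs no convexity, smoothness or uniform Lipschitz bound (Theorem 1).
2. We prove a matching lower bound for every $\theta>1$ (Theorem 2). This is our main result. Its proof embeds private selection into an optimal set that moves continuously with the data.
3. We show that the privacy lower bound persists for smooth, almost convex risks (Theorem 3). For small $\varepsilon$, we match its dependence on the weak convexity parameter $\mu$ (Theorem 4).

**Table 1.** Excess risk, omitting logarithms and the moment and TNC constants, with $\kappa=\frac{k-1}{k}$. † is stated for zCDP. ⋆ shows the case $\sqrt{d/n}\le(n\varepsilon)^{-\kappa}$. ‡ assumes $\varepsilon\le n^{-1/2}$ and that $\mu^{\theta/(\theta-2)}$ exceeds the rate in the first row.

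| | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| Xu et al. (2025) | $\big(\frac1{\sqrt n}+(\frac{\sqrt d}{n\varepsilon})^\kappa\big)^{\frac\theta{\theta-1}}$ | same for $\theta\ge2$ † | convex, smooth, TNC |
| Menart et al. (2024) | $(\frac{\sqrt d}{n\varepsilon})^{\frac\theta{\theta-1}}$ | same † | empirical risk, Lipschitz, smooth, KL, $\theta\ge2$ |
| Ganesh et al. (2023) | $\sqrt{\frac dn}+\frac d{n\varepsilon}$ | same | Lipschitz, no growth |
| This paper | $\big(\sqrt{\frac dn}+(\frac d{n\varepsilon})^\kappa\big)^{\frac\theta{\theta-1}}$ | same | TNC, $\theta\ge2-\frac1k$ |
| This paper ⋆ | $d^{1+\kappa}(n\varepsilon)^{-\frac{\kappa\theta}{\theta-1}}$ | same | TNC, $1<\theta<2-\frac1k$ |
| This paper ‡ | $\min\big\{\mu^{\frac\theta{\theta-2}},(\frac d{n\varepsilon})^{\frac{\kappa\theta}{\theta-1}}\big\}$ | same | $\mu$-weakly convex risk, TNC, $\theta>2$ |

## 2 Related Work

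**DP-SCO with heavy-tailed data.** Lowy and Razaviyayn (2023) and Asi et al. (2024) study the moment assumption used here, and Lowy (2026) obtains the optimal convex rate under pure DP. Xu et al. (2025) combine this assumption with TNC.

**Private non-convex optimization.** The closest lower bound is that of Ganesh et al. (2022), extended to population risk by Ganesh et al. (2023). It reduces from the selection bound of Steinke and Ullman (2017) and imposes no growth condition. Without privacy, Liao et al. (2024) show that quadratic growth implies gradient domination when it outweighs the negative curvature. Theorem 4 uses the same principle.

**Techniques.** Our tracing argument follows the fingerprinting approach (Bun et al., 2014; Steinke and Ullman, 2017). Our main algorithm combines the exponential mechanism (McSherry and Talwar, 2007) with propose-test-release (Dwork and Lei, 2009), as Brown et al. (2021) do for mean estimation. Its score is a non-convex analogue of the gradient-norm score of Asi et al. (2021).

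## 3 Preliminaries

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry.

The dataset $S=(x_1,\dots,x_n)$ is drawn i.i.d. from an unknown distribution. The constraint set $\mathcal W\subset\mathbb R^d$ is a convex body of diameter $D$. The risk $F(w)=\mathbb Ef(w,x)$ has minimum $F^*$ and set of minimizers $\mathcal W_*$. All norms are Euclidean.

**Definition 2 (TNC).** $F$ satisfies $(\theta,\lambda)$-TNC if $F(w)-F^*\ge\lambda\operatorname{dist}(w,\mathcal W_*)^\theta$ for all $w\in\mathcal W$.

This is the definition of Xu et al. (2025) with convexity removed.

**Assumption 1.** The Lipschitz constant $L_x$ of $f(\cdot,x)$ on $\mathcal W$ satisfies $\mathbb EL_x^k\le G^k$, where $k\ge2$.

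For continuously differentiable losses, $L_x=\sup_w\|\nabla f(w,x)\|$, so $G$ is their $\tilde r_k$. The assumption implies that $F$ is $G$-Lipschitz.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/n$ and $N:=n\varepsilon\ge d$. Constants may depend on $\theta$ and $k$. Put $\kappa=1-\frac1k$ and
$$\tau_0=G\big(\sqrt{d/n}+N^{-\kappa}\big),\qquad \tau_1=G\big(\sqrt{d/n}+(d/N)^{\kappa}\big).$$
Let $\tau=\tau_1$ if $\theta\ge2-\frac1k$, and $\tau=\tau_0$ otherwise. The minimax rate will be
$$\mathcal R=\tau_1\Big(\frac{\tau_1}{\tau}\Big)^{1/\kappa}\Big(\frac\tau\lambda\Big)^{\frac1{\theta-1}}.$$

We use two standard facts.

- **Exponential mechanism.** Suppose a score $u_S$ on a finite set $\mathcal N$ changes by at most $\Delta$ between two datasets. Sample with probability proportional to $e^{-\varepsilon u_S/(2\Delta)}$. The two output laws have ratios at most $e^\varepsilon$. With probability $1-\beta$, the output's score is within $\frac{2\Delta}\varepsilon\log\frac{|\mathcal N|}\beta$ of the minimum.
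- **Group privacy.** If $S,S'$ differ in $B$ entries, then
$$\mathbb P(\mathcal A(S)\in E)\le e^{B\varepsilon}\,\mathbb P(\mathcal A(S')\in E)+\tfrac\delta\varepsilon(e^{B\varepsilon}-1).\tag{1}$$

## 4 General Non-convex Case

Our algorithm first finds a point near $\mathcal W_*$ and then optimizes in a ball around it. In the first stage, each point is scored by its steepest empirical descent to any other point. Under TNC, nearby sublevel sets of this score are close in Hausdorff distance, and we can test this privately.

For a failure probability $\beta\in(0,1)$, set
$$\omega_0=(\tau/\lambda)^{\frac1{\theta-1}},\qquad \eta=\frac{\tau\omega_0}{2G},\qquad \ell=\log\Big(1+\frac{2D}\eta\Big)+\log\frac8{\beta\delta},$$
$$b=10\ell\tau,\qquad \omega=2(25b/\lambda)^{\frac1{\theta-1}},\qquad R=4\omega(\tau_1/\tau)^{1/\kappa}.$$
Let $\mathcal N\subset\mathcal W$ be an $\eta$-net of size at most $(1+2D/\eta)^d$. For $t\in\{\tau,\tau_1\}$, let $C_t=t(G/t)^{1/\kappa}$ and $\Delta_t=2C_t/n$. For $z,z'\in\mathcal N$, define
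$$Q_t(z,z')=\frac1n\sum_{i=1}^n\operatorname{clip}_{[-C_t,C_t]}\Big(\frac{f(z,x_i)-f(z',x_i)}{\|z-z'\|+\omega_0}\Big).$$
Finally, let $s_S(z)=\max_{z'}Q_\tau(z,z')$ and $K_S(a)=\{z\in\mathcal N:s_S(z)\le a\}$.

> **Algorithm 1: Localize and Select**
>
> 1. Let $g(S)$ be the supremum of $j\in[0,3b]$ such that $K_S(4b-j)$ is nonempty and every point of $K_S(4b+j)$ is within $\omega$ of it. Set $g(S)=0$ if there is no such $j$.
> 2. If $g(S)+\mathrm{Lap}(3\Delta_\tau/\varepsilon)\le9b/4$, or if $K_S(5b)$ is empty, return a fixed point of $\mathcal W$.
> 3. Sample $\bar w\in\mathcal N$ with probability proportional to $\exp(-\varepsilon u_S(\bar w)/(6\Delta_\tau))$, where
> $$u_S(w)=\min_{z\in K_S(5b)}\Big\{(s_S(z)-4b)_++\frac b{2\omega}\|w-z\|\Big\}.$$
> 4. Return $\hat w\in\mathcal N\cap\mathbb B(\bar w,R)$ with probability proportional to $\exp(-\varepsilon v_S(\hat w)/(12R\Delta_{\tau_1}))$, where $v_S(w)=(\|w-\bar w\|+\omega_0)\,Q_{\tau_1}(w,\bar w)$.

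**Theorem 1.** Algorithm 1 is $(\varepsilon,\delta)$-DP. Under Assumption 1 and $(\theta,\lambda)$-TNC with $\theta>1$, with probability at least $1-\beta$,
$$F(\hat w)-F^*=O\big(\ell^{\frac\theta{\theta-1}}\mathcal R\big).$$
If $\theta\ge2-\frac1k$, an $\varepsilon$-DP variant has the same guarantee, with $\delta$ omitted from $\ell$.

**Remark 1.** For fixed $d$, the exponents of $n$ and $\varepsilon$ agree with those of Xu et al. (2025). Algorithm 1 takes exponential time and uses $\theta$ and $\lambda$. Its role is to show that the next lower bound is tight.

## 5 Lower Bounds

**Theorem 2.** Let $\theta>1$, $k\ge2$ and $\lambda,G>0$, and let $d$ exceed an absolute constant. There are a ball $\mathcal W$ and a loss $f$ with the following property. For every $(\varepsilon,\delta)$-DP algorithm, there is a distribution satisfying Assumption 1 and $(\theta,\lambda)$-TNC on which, with probability at least $3/4$,
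$$F(\hat w)-F^*=\Omega\big((\log d)^{-\frac{2\theta}{\theta-1}}\,\mathcal R\big).$$

The proof rests on two lemmas. The first turns a vector of scores into an optimal set.

Let $m=d/200$. Fix a set $V$ of $\lceil e^{3m}\rceil$ unit vectors with $|\langle u,v\rangle|\le\frac14$ for distinct $u,v\in V$. For large $d$, normalized random sign vectors give such a set, since each pair fails with probability at most $2e^{-d/32}$. For $a\in[0,\infty)^V$, define
$$A(a)=\big\{(1-p)u+pv:\ u,v\in V,\ p\in[0,1],\ a_u\ge1+p,\ a_v\ge p\big\}.$$
Call $a$ *admissible* if $\max_va_v\ge2$. As $a_v$ rises from $0$ to $1$, a segment grows toward $v$ from a vertex of highest score. As $a_v$ rises further, $v$ sends out segments of its own. Let $\pi(z)$ be a maximizer of $\langle z,v\rangle$ over $v\in V$.

**Lemma 1.** Let $a$ be admissible.

(i) If $0\le t\le1$ and $a\le y\le a+t$ coordinatewise, then $A(a)\subseteq A(y)$, and every point of $A(y)$ is within $2t$ of $A(a)$.

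(ii) If $\operatorname{dist}(z,A(a))\le\frac1{20}$, then $a_{\pi(z)}\ge\frac13$.

To obtain growth at every distance from $A(a)$, we place copies of $a$ at many accuracies in the population. The second lemma shows that a private algorithm cannot exploit them.

Draw the $a_v$ independently from the exponential distribution of rate $m$. For $i=1,\dots,J$, let $y_i=a+t_i\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]^V$. Put $q=\frac1{100N}$. Given these variables, each sample independently equals:

- the record $(i,y_i)$ with probability $q$, for each $i\le J$;
- a record $x_0$ with probability $q$, where $x_0$ may depend arbitrarily on $a$ and on additional randomness;
- otherwise, a draw from a fixed distribution.

**Lemma 2.** Suppose $d$ is large, $1\le J\le d$ and $\sum_{i=1}^J1/t_i\le m/100$. Let $\hat z\in\mathbb R^d$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $n$ such samples. With probability at least $0.8$, $a$ is admissible and $\operatorname{dist}(\hat z,A(a))>\frac1{20}$.

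**Remark 2.** For $\theta\ge2-\frac1k$, the privacy term exceeds that of Xu et al. (2025) by the factor $d^{\frac{\kappa\theta}{2(\theta-1)}}$, up to logarithms. It dominates the statistical term whenever $\varepsilon\le\sqrt{d/n}$, and for all $\varepsilon\le1$ when $k=2$. In this range of $\theta$, the conversions of Bun and Steinke (2016) give the same rate for $\rho$-zCDP, with $\varepsilon$ replaced by $\sqrt\rho$, provided $\rho\le1/(9\log n)$.

## 6 Weakly Convex Case

We next ask how much non-convexity the lower bound needs. A differentiable $F$ is *$\mu$-weakly convex* if $F+\frac\mu2\|\cdot\|^2$ is convex. This holds in particular if $F$ is $\mu$-smooth, meaning that $\nabla F$ is $\mu$-Lipschitz.

**Theorem 3.** Let $\theta>2$, $k\ge2$ and $\lambda,G,\mu>0$, and let $d$ exceed a constant depending on $\theta$. There are a ball $\mathcal W$ and a continuously differentiable loss $f$ with the following property. For every $(\varepsilon,\delta)$-DP algorithm, there is a distribution satisfying Assumption 1 and $(\theta,\lambda)$-TNC, with $\mu$-smooth risk, on which with probability at least $3/4$,
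$$F(\hat w)-F^*=\Omega\Big(\min\Big\{\lambda(\mu/\lambda)^{\frac\theta{\theta-2}},\ \lambda^{-\frac1{\theta-1}}\big(G(d/N)^\kappa\big)^{\frac\theta{\theta-1}}\Big\}\Big).$$
For $\theta=2$ and $\mu\ge C\lambda\log d$, with $C$ a large constant, the same holds with the bound $\Omega\big(\frac{G^2}\lambda(\frac d{N\log d})^{2\kappa}\big)$.

For small $\varepsilon$, clipped SGD on shuffled data matches the first term. This is the privacy mechanism used in Section 6 of Xu et al. (2025).

**Theorem 4.** Let $\varepsilon\le n^{-1/2}$, $n\ge1000$ and $\alpha=G(\sqrt{d\log(1/\delta)}/N)^\kappa$. Suppose the losses are continuously differentiable, Assumption 1 holds, and $F$ is $\mu$-weakly convex and satisfies $(\theta,\lambda)$-TNC with $\theta>2$. Then an $(\varepsilon,\delta)$-DP algorithm achieves
$$\mathbb EF(\hat w)-F^*=O\Big(\lambda^{-\frac1{\theta-1}}\alpha^{\frac\theta{\theta-1}}+\lambda(\mu/\lambda)^{\frac\theta{\theta-2}}\Big).$$
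For $\theta=2$ and $\mu\le\lambda/2$, the bound is $O(\alpha^2/\lambda)$.

**Remark 3.** For $\theta>2$ and $\varepsilon\le n^{-1/2}$, there are therefore three regimes, up to logarithms.

- The convex rate survives while $\mu\lesssim\lambda(\alpha/\lambda)^{\frac{\theta-2}{\theta-1}}$. This tolerance tends to zero with $\alpha$.
- For larger $\mu$, the minimax risk is $\lambda(\mu/\lambda)^{\theta/(\theta-2)}$, which does not depend on the sample size.
- Once that quantity exceeds $\mathcal R$, the minimax risk is $\mathcal R$, and weak convexity gives no benefit.

## 7 Conclusion

TNC alone preserves the fast dependence on $n$ and $\varepsilon$ in private heavy-tailed optimization. For $\theta\ge2-\frac1k$, however, removing convexity replaces $\sqrt d$ by $d$ in the privacy term. For $\theta>2$, a vanishing amount of negative curvature already has this effect.

Our hard instances have many minimizers, as the definition of TNC allows. The smoothness constants of the individual losses in Theorem 3 also grow with $N$. We do not determine the rate under a unique minimizer or under a fixed per-sample smoothness bound.

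## Appendix: Omitted Proofs

### Proof of Theorem 1

The definitions of $\tau_0$ and $\tau_1$, together with $\tau_1\le2G$, give for $t\in\{\tau,\tau_1\}$
$$\frac{C_t}N\le t,\qquad \frac{C_td}N\le t\Big(\frac{\tau_1}t\Big)^{1/\kappa},\qquad \frac{C_td}n\le t\Big(\frac tG\Big)^{2-1/\kappa}\le2t.\tag{2}$$
In particular, $\Delta_\tau\le2\varepsilon\tau\le b/2$. We also have $\eta\le\omega_0\le\omega/2$.

**Privacy.** Let $S,S'$ be neighbors. Then $|s_S-s_{S'}|\le\Delta_\tau$. If $j\ge\Delta_\tau$ meets the condition of Step 1 for $S$, then $j-\Delta_\tau$ meets it for $S'$. Hence $g$ has sensitivity $\Delta_\tau$, and the noisy comparison is $\varepsilon/3$-DP. The noise has scale at most $6\tau$, so each of its tails beyond $3b/4$ has probability at most $e^{-\ell}\le\min\{\delta,\beta/8\}$.

If $g(S)\le3b/2$, the comparison passes on $S$ with probability at most $\delta$. When it fails, the output is fixed. The DP inequality for $(S,S')$ follows.

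Now suppose $g(S)>3b/2$. Each $z\in K_S(11b/2)\setminus K_S(9b/2)$ is within $\omega$ of some $z'\in K_S(4b)$. Replacing $z$ by $z'$ in the expression defining $u_S$ lowers the first term by more than $b/2$ and raises the second by at most $b/2$. Thus the minimum is unchanged if $K_S(5b)$ is replaced by any set between $K_S(9b/2)$ and $K_S(11b/2)$.

The set $K_{S'}(5b)$ lies between these two sets. It is therefore nonempty, and $|u_S-u_{S'}|\le\Delta_\tau$. Also $|v_S-v_{S'}|\le2R\Delta_{\tau_1}$ on $\mathbb B(\bar w,R)$. Steps 2, 3 and 4 thus each have likelihood ratio at most $e^{\varepsilon/3}$.

**Excess risk.** The variables clipped in $Q_t$ have $k$-th moment at most $G^k$. Their variance is at most $G^2$, and the clipping bias is at most $G^k/C_t^{k-1}=t$. Apply Bernstein's inequality with a union bound, noting that $\log(8|\mathcal N|^2/\beta)\le2d\ell$. With probability $1-\beta/2$, for both values of $t$ and all pairs $z,z'$,
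$$\Big|Q_t(z,z')-\frac{F(z)-F(z')}{\|z-z'\|+\omega_0}\Big|\le t+2G\sqrt{\frac{d\ell}n}+\frac{8C_td\ell}{3n}\le9\ell t.\tag{3}$$
Assume this event holds.

Every minimizer has a net point $z^*$ within $\eta$. This point satisfies $F(z^*)-F^*\le\tau\omega_0/2$, so (3) gives $z^*\in K_S(b)$.

Next let $z\in K_S(7b)$ and $r=\operatorname{dist}(z,\mathcal W_*)$. Compare $z$ with the point $z^*$ belonging to a nearest minimizer. TNC and (3) give
$$\lambda r^\theta\le8b(r+2\omega_0)+\tau\omega_0.$$
If $r\ge\omega_0$, the right side is at most $25br$. So $r\le\omega/2$ in either case, and $z$ is within $\omega$ of $K_S(b)$. Consequently $g(S)=3b$, and Step 2 passes with probability at least $1-\beta/8$.

We have $\min u_S=0$. By (2), with probability $1-\beta/8$,
$$u_S(\bar w)\le6\Delta_\tau d\ell/\varepsilon\le12\ell\tau(\tau_1/\tau)^{1/\kappa}.$$
It follows that $\operatorname{dist}(\bar w,\mathcal W_*)\le2.4\,\omega(\tau_1/\tau)^{1/\kappa}+\omega/2$. Thus $\mathbb B(\bar w,R)$ contains one of the points $z^*$.

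On this ball, $v_S(w)$ estimates $F(w)-F(\bar w)$ within $18\ell\tau_1R$. By (2), Step 4 minimizes $v_S$ within $24\ell\tau_1R$ with probability $1-\beta/8$. Therefore
$$F(\hat w)-F^*\le61\ell\tau_1R=O\big(\ell^{\theta/(\theta-1)}\mathcal R\big).$$

**Pure privacy.** If $\tau=\tau_1$, replace Steps 1–3 by sampling $\bar w$ with probability proportional to $\exp(-\varepsilon s_S(\bar w)/(6\Delta_\tau))$. The resulting algorithm is $\varepsilon$-DP. With probability $1-\beta/8$ we get $s_S(\bar w)\le b+12\ell\tau\le7b$, so $\bar w$ is within $\omega/2$ of $\mathcal W_*$. The analysis of Step 4 is unchanged. ∎

### Proof of Lemma 1

(i) The inclusion is immediate. Let $z=(1-p)u+pv$ with $y_u\ge1+p$ and $y_v\ge p$. Then $a_u\ge1+p-t$ and $a_v\ge p-t$.

If $p\ge t$, replacing $p$ by $p-t$ gives a point of $A(a)$ within $2t$ of $z$.

If $p<t$, put $s=t-p$ and choose $u^*$ with $a_{u^*}\ge2$. Since $a_u\ge1-s$, the point $z'=su^*+(1-s)u$ lies in $A(a)$. Moreover,
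$$\|z-z'\|\le\|z-u\|+\|u-z'\|\le2p+2s=2t.$$

(ii) Let $z'=(1-p)u+pv$ be within $\frac1{20}$ of $z$, with $a_u\ge1+p$ and $a_v\ge p$. We have
$$\max\{\langle z',u\rangle,\langle z',v\rangle\}\ge\|z'\|^2\ge\tfrac38,$$
while every other vertex has inner product at most $\frac14$ with $z'$. The gap exceeds $\frac2{20}$, so $\pi(z)\in\{u,v\}$.

If $\pi(z)=u$, then $a_{\pi(z)}\ge1$. If $\pi(z)=v\ne u$, then
$$(1-2p)(1-\langle u,v\rangle)=\langle z',u-v\rangle\le\tfrac1{10}.$$
Since $1-\langle u,v\rangle\ge\frac34$, this gives $a_v\ge p\ge\frac13$. ∎

### Proof of Lemma 2

The number $B$ of samples assigned to any one of the records is $\mathrm{Bin}(n,q)$. Hence
$$\mathbb Ee^{B\varepsilon}\le e^{2nq\varepsilon}\le1.021.\tag{4}$$
Also $\delta/\varepsilon\le1/d$. By (1) and (4), replacing all copies of $x_0$ with a fixed null record changes the probability of any event concerning $(a,\hat z)$ by at most $0.042$. Make this replacement, and put $\hat v=\pi(\hat z)$. Now $\hat v$ is independent of $a$ given $Y=(y_1,\dots,y_J)$.

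Given $Y$, the variable $a_v$ has density proportional to $e^{-ma_v}$ on an interval with left endpoint
$$l_v=\max\{0,\ \max_i(y_{i,v}-t_i)\}.$$
With $\gamma=3/m<\frac13$, it follows that $\mathbb P(a_{\hat v}>l_{\hat v}+\gamma)\le e^{-3}$.

If instead $\frac13\le a_{\hat v}\le l_{\hat v}+\gamma$, then $l_{\hat v}>0$. So $y_{i,\hat v}-t_i\ge a_{\hat v}-\gamma$ for some $i$. Equivalently, $\hat v$ belongs to
$$E_i=\{v:\xi_{i,v}\ge1-\gamma/t_i\}.$$

Fix $i$. Let $\hat v'$ be the output when the $B$ copies of $(i,y_i)$ are also replaced by the null record. The pair $(B,\hat v')$ is independent of $\xi_i$, so $\mathbb P(\hat v'\in E_i\mid B)\le\gamma/t_i$. Apply (1) conditionally on $a$, the $\xi$'s and the dataset, and then use (4):
$$\mathbb P(\hat v\in E_i)\le1.021\,\gamma/t_i+0.021/d.$$

Summing over $i$ and restoring $x_0$ gives
$$\mathbb P(a_{\hat v}\ge\tfrac13)\le e^{-3}+1.021\cdot0.03+0.021+0.042<0.15.$$
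Finally, $a$ is inadmissible with probability $(1-e^{-2m})^{|V|}\le\exp(-e^m)<0.05$. Lemma 1(ii) completes the proof. ∎

### Proof of Theorem 2

**Rescaling.** We construct a loss $f_0$ on a ball of constant radius. Suppose its excess risk $\Phi$ satisfies $(\theta,\Lambda)$-TNC. Set
$$M=(\Lambda/\lambda)^{1/(\theta-1)},\qquad f(w,x)=Mf_0(w/M,x).\tag{5}$$
On the ball enlarged by the factor $M$, the Lipschitz constants are unchanged. The excess risk becomes $M\Phi(w/M)$ and satisfies $(\theta,\lambda)$-TNC.

Here we work on $\mathbb B(0,2)$, with
$$H=1+\log d,\qquad J=\Big\lfloor\frac m{100H}\Big\rfloor,\qquad t_i=\frac iJ,\qquad h=\frac1{200}\Big(\frac{\tau_0}{\tau_1}\Big)^{1/\kappa}.$$
Then $\sum_i1/t_i\le JH\le m/100$ and $\frac1{200d}\le h\le\frac1{200}$. Draw $a$ and the $y_i$ as in Lemma 2.

**The minimizers.** Let $Z$ be a maximal $h$-separated subset of the union of all segments $[u,v]$ with $u,v\in V$. Then $|Z|\le3|V|^2/h$. By a volume argument, $\mathbb B(0,h/4)$ contains an $h/8$-separated set $U$ of size $2^d$. For $c\in Z$ and $e\in U$, define
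$$\psi_{c,e}(z)=(h/16-\|z-c-e\|)_+.$$
These functions are positive on disjoint open balls. Any combination of them with coefficients in $[-1,1]$ is therefore $1$-Lipschitz.

For each $c\in Z$ within $h$ of $A(a)$, draw $e_c$ independently and uniformly from $U$. Let $T$ be the set of the resulting points $c+e_c$, and let $\Psi=\sum_c\psi_{c,e_c}$. For admissible $a$, the Hausdorff distance between $T$ and $A(a)$ is at most $2h$.

**The distribution.** Each record $(i,y_i)$ has probability $q$ and loss
$$L_i\big(\operatorname{dist}(z,A(y_i))-2h\big)_+,\qquad L_i=G(2qiH)^{-1/k}.$$
If $y_i$ is inadmissible, the loss is defined to be zero. These records contribute at most $G^k/2$ to $\mathbb EL_x^k$. We add one further component.

- **Case (a): $N^{-\kappa}\ge\sqrt{d/n}$.** With probability $q$, the sample is a record $x_0$ encoding $T$. Its loss is $-G(2q)^{-1/k}\Psi$.
- **Case (b): otherwise.** With probability $\frac12$, the sample is an array of independent signs $\sigma_{c,e}$, with loss $-G\sum_{c,e}\sigma_{c,e}\psi_{c,e}$. The sign $\sigma_{c,e}$ has mean $s=\frac12\sqrt{d/n}$ if $c+e\in T$, and mean zero otherwise.

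All remaining samples are null records with zero loss. In both cases, the new component contributes at most $G^k/2$ to $\mathbb EL_x^k$, so Assumption 1 holds. Its contribution to the risk is $-\tau'\Psi$, where $\tau'=\Theta(\tau_0)$.

**Hardness.** In case (a), Lemma 2 applies directly. In case (b), it applies, with $x_0$ null, to the experiment in which all signs are uniform.

To compare the two experiments in case (b), condition on $a$, $Y$ and the positions of the $n'\le n$ sign arrays, and average over the $e_c$. The blocks of signs indexed by different $c$ are independent. Within a block, the likelihood ratios for different values of $e_c$ are independent under uniform signs. Each has mean $1$ and second moment $(1+s^2)^{n'}$. The $\chi^2$-divergence from uniform signs therefore satisfies
$$1+\chi^2\le\Big(1+\frac{(1+s^2)^n}{2^d}\Big)^{|Z|}\le\exp\big(|Z|e^{d/4}2^{-d}\big).$$
Since $|Z|=O(de^{0.03d})$, the total variation distance is below $0.05$ for large $d$.

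Thus in both cases, with probability at least $3/4$, $a$ is admissible and
$$\operatorname{dist}(\hat z,T)\ge\tfrac1{20}-2h\ge\tfrac1{25}.\tag{6}$$
By averaging, we can fix an admissible $a$ and values of $Y$ and $T$ for which (6) holds with probability at least $3/4$.

**Growth.** Put $r=\operatorname{dist}(z,T)\le4$. The losses of the records $(i,y_i)$ vanish on $T$, because $A(a)\subseteq A(y_i)$. Also $h/16-\Psi(z)=\min\{r,h/16\}$. Hence the optimal set is exactly $T$, and Lemma 1(i) gives
$$\Phi(z)\ge\tau'\min\{r,h/16\}+\sum_{i=1}^JqL_i\,(r-4h-2t_i)_+.\tag{7}$$
We claim that
$$\Phi(z)=\Omega\big(H^{-2}\tau_1\,r\max\{r,h\}^\kappa\big).\tag{8}$$

Since $\tau'=\Theta(\tau_1h^\kappa)$, the first term of (7) proves (8) whenever $r=O(Hh)$. This covers $r<16\max\{h,1/J\}$, because $1/J=O(Hh)$. It also covers every $r$ when $\sqrt{d/n}\ge(d/N)^\kappa$, because then $h\ge1/800$.

In the remaining case, take $j=\lfloor rJ/8\rfloor$, so that $rJ/16\le j\le J$. For $i\le j$ we have $r-4h-2t_i\ge r/2$. Therefore
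$$\Phi(z)\ge\frac r2\,jqL_j=\frac r2\,G(jq)^\kappa(2H)^{-1/k}=\Omega\big(H^{-1}G(d/N)^\kappa r^{1+\kappa}\big).$$
Here $G(d/N)^\kappa\ge\tau_1/2$, which proves (8).

Minimizing $r^{1-\theta}\max\{r,h\}^\kappa$ over $0<r\le4$ shows that $\Phi$ satisfies $(\theta,\Lambda)$-TNC with
$$\Lambda=\Theta\big(H^{-2}\tau_1h^{(1+\kappa-\theta)_+}\big).$$
This value does not depend on the realization, and (5) gives $M=\Theta(H^{-2/(\theta-1)}\mathcal R/\tau_1)$. By (6) and (8), with probability at least $3/4$ the rescaled excess risk is
$$\Omega(MH^{-2}\tau_1)=\Omega\big(H^{-2\theta/(\theta-1)}\mathcal R\big).\qquad∎$$

### Proof of Theorem 3

**Smoothing.** For a nonempty compact set $A$, we use the regularization of Lasry and Lions (1986):
$$\phi_A(z)=\sup_{x\in\mathbb R^d}\{\operatorname{dist}(x,A)^2-2\|x-z\|^2\}.$$
Taking $x=z$ for one side, and using $(r+s)^2-2s^2\le2r^2$ for the other, gives
$$\operatorname{dist}(z,A)^2\le\phi_A(z)\le2\operatorname{dist}(z,A)^2.$$
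The function $\phi_A+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Moreover,
$$\phi_A(z)-2\|z\|^2=\sup_x\big\{[\operatorname{dist}(x,A)^2-\|x\|^2]-\|x-2z\|^2\big\}$$
is concave, since the expression in braces is jointly concave in $(x,z)$. Hence $\phi_A$ is $4$-smooth. Being nonnegative, it satisfies $\|\nabla\phi_A\|^2\le8\phi_A$.

For $t>0$, put $\chi_{A,t}=\sqrt{t^2+\phi_A}-t$. This function is nonnegative, vanishes exactly on $A$, and has gradient norm at most $\sqrt2$. Almost everywhere, its Hessian is
$$\frac{\nabla^2\phi_A}{2(t^2+\phi_A)^{1/2}}-\frac{\nabla\phi_A\nabla\phi_A^\top}{4(t^2+\phi_A)^{3/2}}.$$
Each term has norm at most $2/t$, so $\chi_{A,t}$ is $4/t$-smooth.

**The distribution.** Work on $\mathbb B(0,1)$. Let $H=\frac{\theta-1}{\theta-2}$ if $\theta>2$, and $H=1+\log d$ if $\theta=2$. Set
$$J=\Big\lfloor\frac m{100H}\Big\rfloor,\qquad t_i=(i/J)^{1/(\theta-1)}.$$
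Again $\sum_{i=1}^J1/t_i\le JH\le m/100$. Draw $a$ and $y_1,\dots,y_J$ as before, and put $y_0=a$ and $t_0=t_1$.

For $0\le i\le J$, give the record $(i,y_i)$ probability $q$ and loss $\frac\gamma{Jq}\chi_{A(y_i),t_i}$, where
$$0<\gamma\le\tfrac12G(Jq)^\kappa.\tag{9}$$
Inadmissible records and all remaining samples have zero loss. By (9),
$$\mathbb EL_x^k\le2Jq\Big(\frac{\sqrt2\gamma}{Jq}\Big)^k\le G^k.$$
For admissible $a$, the risk $\Phi$ is nonnegative, has zero set $A(a)$, and is $8H\gamma$-smooth.

**Growth.** Let $r=\operatorname{dist}(z,A(a))\le2$. If $r\le4t_1$, use the record $i=0$. Since $1/J=t_1^{\theta-1}$ and $\theta\ge2$,
$$\Phi(z)\ge\frac\gamma J\cdot\frac{r^2}{6t_1}=\frac\gamma6t_1^{\theta-2}r^2=\Omega(\gamma r^\theta).$$
If $r>4t_1$, at least $\frac J2(r/4)^{\theta-1}$ indices have $t_i\le r/4$. For each of them, Lemma 1(i) gives $\operatorname{dist}(z,A(y_i))\ge r/2$, and hence $\chi_{A(y_i),t_i}(z)\ge r/4$. Again $\Phi(z)=\Omega(\gamma r^\theta)$.

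**Conclusion.** Apply (5) with $\Lambda=\Theta(\gamma)$. The rescaled risk has smoothness constant $8H\gamma/M=O(H\lambda M^{\theta-2})$. Apply Lemma 2 with $x_0=(0,a)$. By averaging, some admissible realization forces excess risk at least $\lambda(M/20)^\theta$ with probability at least $0.8$.

For $\theta>2$, both (9) and $\mu$-smoothness hold for a choice of $\gamma$ with
$$M=\Theta\Big(\min\Big\{(\mu/\lambda)^{\frac1{\theta-2}},\ \big(G(d/N)^\kappa/\lambda\big)^{\frac1{\theta-1}}\Big\}\Big).$$
For $\theta=2$, the smoothness constant is $O(\lambda\log d)$ for every $\gamma$, and we take equality in (9). These choices give the stated bounds. ∎

### Proof of Theorem 4

We use two published results.

- For $\varepsilon_0\le1$, there is an unbiased $\varepsilon_0$-DP randomizer on $\mathbb B(0,C)$ whose output has norm $O(C\sqrt d/\varepsilon_0)$ (Duchi et al., 2018).
- Suppose $n\ge1000$, $\varepsilon_0<\frac12$ and $\delta<\frac1{100}$. Randomly permuting the data and applying an adaptively chosen $\varepsilon_0$-DP randomizer to each entry is $(12\varepsilon_0\sqrt{\log(1/\delta)/n},\,\delta)$-DP (Erlingsson et al., 2019).

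**Algorithm and privacy.** Set
$$\varepsilon_0=\frac{\varepsilon\sqrt n}{12\sqrt{\log(1/\delta)}},\qquad C=G\Big(\frac N{\sqrt{d\log(1/\delta)}}\Big)^{1/k},$$
$$\bar r=\max\big\{(\alpha/\lambda)^{\frac1{\theta-1}},\,(2\mu/\lambda)^{\frac1{\theta-2}}\big\},\qquad\nu=\lambda\bar r^{\theta-2}.$$
When $\theta=2$, omit the second entry of the maximum. In all cases $\nu\ge2\mu$ and $\nu\bar r\ge\alpha$.

Permute the data and start from any $w_1\in\mathcal W$. At step $t$, clip $\nabla f(w_t,x_t)$ to norm $C$ and randomize it to obtain $g_t$. Let $w_{t+1}$ be the projection of $w_t-\eta_tg_t$ onto $\mathcal W$, where $\eta_t=\frac4{\nu(t+1)}$. Return $w_t$, for $t\le n$, with probability proportional to $t$. These weights follow Lacoste-Julien et al. (2012). The two results above show that the algorithm is $(\varepsilon,\delta)$-DP.

**Excess risk.** Given the past, $g_t$ has bias at most $G^k/C^{k-1}=\alpha$. Also $\|g_t\|^2\le\Gamma$ for some $\Gamma=O(n\alpha^2)$.

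Let $w_t^*$ be a minimizer nearest to $w_t$, and write $r_t=\|w_t-w_t^*\|$ and $e_t=F(w_t)-F^*$. Since $\theta\ge2$, TNC gives $e_t\ge\nu(r_t^2-\bar r^2)$. Combining this with weak convexity and $\alpha r_t\le\nu r_t^2/4+\nu\bar r^2$, we obtain
$$\mathbb E[\langle g_t,w_t-w_t^*\rangle\mid w_t]\ge e_t-\frac\mu2r_t^2-\alpha r_t\ge\frac{e_t}4+\frac\nu4r_t^2-2\nu\bar r^2.$$
Now use $r_{t+1}\le\|w_t-\eta_tg_t-w_t^*\|$, square, take expectations, and multiply by $t(t+1)$:
$$t(t+1)\,\mathbb Er_{t+1}^2\le(t-1)t\,\mathbb Er_t^2-\frac{2t}\nu\,\mathbb Ee_t+16t\bar r^2+\frac{16\Gamma}{\nu^2}.$$
Summing over $t\le n$ gives
$$\mathbb EF(\hat w)-F^*\le8\nu\bar r^2+\frac{16\Gamma}{\nu(n+1)}=O(\lambda\bar r^\theta),$$
which is the claimed bound. ∎
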